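# The Lifted Closure of Rank Inequalities with a Small Right-Hand Side Is Asymptotically Tight on Every Hereditary Class Where Local Search Is

Claude

*Autonomous unpublished manuscript*

Rank inequalities with a small right-hand side give remarkably good bounds on the stability number of some graphs and poor bounds on others. We show that good bounds are guaranteed by a property of a primal heuristic. Consider a hereditary class of graphs on which local search with swaps of bounded size is an approximation scheme for the maximum-cardinality stable set problem. We prove that, for every $\varepsilon>0$, there is a constant $\kappa$ such that the rank inequalities with right-hand side at most $\kappa$ determine the stability number of every $C_4$-free graph of the class within a factor $1+\varepsilon$. A lifted version of their closure, and hence level $\kappa$ of the Lasserre hierarchy, achieves this factor on every graph of the class.

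No separator theorem, degree bound, or geometric representation is assumed. The same conclusions hold for graphs that exclude, as induced subgraphs, a fixed biclique and all subdivisions of a fixed subcubic graph. We also show that the lifting is necessary when induced 4-cycles are allowed. The proof combines the three-in-a-tree theorem with a random-walk construction that turns an integrality gap into a bad local optimum.

*Key words*: Maximum Stable Set Problem; Rank Inequalities; Integrality Gap; Local Search; Lasserre Hierarchy; Extended Strip Decompositions

---

## 1. Introduction

Let $G=(V,E)$ be a graph. For $U\subseteq V$, let $\alpha(U)$ be the largest size of a stable set contained in $U$, and let $\alpha(G)=\alpha(V)$. The *rank inequality* $x(U)\le\alpha(U)$ of Chvátal (1975) is valid for the stable set polytope $\mathrm{STAB}(G)$.

Coniglio and Gualandi (2022) proposed to use all rank inequalities with right-hand side at most a constant $\kappa$, whatever the subgraph induced by $U$, and designed exact algorithms to separate them. In their experiments, $\kappa\le5$ nearly closes the gap on some families of instances, while large gaps remain on others. This raises a structural question: on which graphs does a constant right-hand side suffice to get arbitrarily close to $\alpha(G)$?

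For lift-and-project hierarchies, such results have come from two sources. The first is decomposability: bounded treewidth (Bienstock and Ozbay 2004), excluded minors (Magen and Moharrami 2009), and fractional treewidth-fragility (Mezei et al. 2023). The second is matching theory, which handles line graphs through small odd sets (Yannakakis 1991, Mathieu and Sinclair 2009).

On the primal side, one algorithm covers both situations. Local search with swaps of bounded size is an approximation scheme whenever the subgraphs induced by two stable sets have strongly sublinear separators (Chan and Har-Peled 2012; see also Mustafa and Ray 2010, Har-Peled and Quanrud 2017). This includes pseudo-disk intersection graphs, claw-free graphs, and even-hole-free graphs. However, the analysis compares two integer solutions. It says nothing about fractional points, and the graph itself may be dense or an expander. Relaxations have been studied on particular classes amenable to local search (Chan and Lau 2012, Chalermsook et al. 2023), but we know of no general result that passes from local search to a dual bound.

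*Paper contributions* We prove such a result for the cardinality objective (Theorem 1). On every hereditary class where local search is an approximation scheme, the integrality gap of a lifted rank closure tends to 1 as $\kappa$ grows, uniformly over the class. The same then holds for the Lasserre hierarchy. On the $C_4$-free graphs of the class, it holds for the closure of Coniglio and Gualandi itself.

The theorem is proved under a structural condition that we call *thinness*, which is often easy to check. We obtain four further results.

- On $C_4$-free graphs with no induced subdivision of a fixed graph $H_0$, the gap of the rank closure tends to 1 if and only if $H_0$ is subcubic (Corollary 1).
- On thin classes that exclude an induced star, the lifted closure approximates the whole stable set polytope (Corollary 2).
- If an induced biclique and an induced minor are excluded, the rank closure has gap $1+O(\kappa^{-1/2})$, even with induced 4-cycles (Theorem 2).
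- In general, the lifting cannot be avoided, even if arbitrary left-hand side coefficients are allowed (Theorem 3).

*Paper outline* Section 2 defines the closures and states the main theorem. Section 3 derives the properties of a minimal counterexample. Sections 4 and 5 treat the cases in which it has few and many long induced claws. Section 6 completes the proof and examines its limits. Section 7 concludes.

## 2. Rank Closures, Local Search, and Thin Classes

A class of graphs is *hereditary* if it is closed under vertex deletion. A graph is $F$*-free* if it has no induced copy of $F$. We write $N(\cdot)$ and $N[\cdot]$ for open and closed neighborhoods. Two vertex sets *touch* if they intersect or are joined by an edge. The *weight* of $U$ is $x(U)=\sum_{v\in U}x_v$.

### 2.1. The two closures

The *rank closure* is
$$R_\kappa(G)=\{x\ge0:\ x(U)\le\alpha(U)\text{ for all }U\subseteq V\text{ with }\alpha(U)\le\kappa\}.$$
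Each of its points satisfies
$$\alpha(U)\ge\min\{x(U),\kappa\}\qquad\text{for all }U\subseteq V.\tag{1}$$

The *lifted closure* $\widehat R_\kappa(G)$ uses the same sets $U$. A point $x$ belongs to it if, for every $U$ with $\alpha(U)\le\kappa$, there is a distribution $\mathcal D_U$ on the stable subsets of $U$ with vertex marginals $x$, and $\mathcal D_U$ restricts to $\mathcal D_{U'}$ whenever $U'\subseteq U$.

We have $\mathrm{STAB}(G)\subseteq\widehat R_\kappa(G)\subseteq R_\kappa(G)$. Membership in either closure is preserved by restriction to induced subgraphs. Let $r_\kappa(G)$ and $\hat r_\kappa(G)$ be the maxima of $x(V)$ over $R_\kappa(G)$ and $\widehat R_\kappa(G)$.

Level $\kappa$ of the Lasserre hierarchy projects into $\widehat R_\kappa(G)$, by a standard argument (cf. Laurent 2003). A feasible solution is a normalized linear functional on polynomials of degree at most $2\kappa$, taken modulo $x_v^2=x_v$ and $x_ux_v=0$ for $uv\in E$, that is nonnegative on squares. If $\alpha(U)\le\kappa$, the indicator polynomials of the stable subsets of $U$ have degree at most $\kappa$, are idempotent, and sum to 1. Their values define $\mathcal D_U$.

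### 2.2. Thin classes

A stable set $S$ is $k$*-optimal* if $|N(O)\cap S|\ge|O|$ for every stable $O\subseteq V\setminus S$ with $|O|\le k$. *Local search is an approximation scheme* on a class $\mathcal G$ if, for every $\gamma>0$, there is a $k$ such that $\alpha(G)\le(1+\gamma)|S|$ for every $G\in\mathcal G$ and every $k$-optimal $S$.

A $(\delta,g)$*-mesh* is a nonempty graph $F$ with maximum degree at most 3, no two adjacent vertices of degree 3, girth greater than $g$, and $|E(F)|\ge(1+\delta)|V(F)|$. A hereditary class $\mathcal G$ is *thin* if:

- **(T1)** for some $d$, every nonempty bipartite graph in $\mathcal G$ has a vertex of degree less than $d$;
- **(T2)** for every $\delta>0$, there is a $g$ such that $\mathcal G$ contains no $(\delta,g)$-mesh.

PROPOSITION 1. *A hereditary class is thin in each of the following cases:*

*(a) local search is an approximation scheme on it;*

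*(b) for some $t$ and some subcubic graph $H_0$, its members are $K_{t,t}$-free and contain no induced subdivision of $H_0$.*

*Proof.* We use the following clustering of a mesh with $g\ge6s$. Discard its tree components, and let $n$ be the number of remaining vertices. Cutting spanning trees partitions these vertices into *clusters* of between $s$ and $3s$ vertices. Each cluster induces a tree, and at most one edge joins any two clusters.

*(a), Property (T1).* Let a bipartite member have minimum degree at least $d\ge40$ and sides $O,S$ with $|O|\ge|S|$. Put each vertex of $S$ in $S'$ independently with probability $1/2$. Let $O'$ be the set of vertices of $O$ with at least $d/4$ neighbors in $S'$. Chebyshev's inequality gives $\mathbb E|O'|\ge0.9|O|$, so some outcome has $|O'|>1.5|S'|$. But $S'$ is $\lfloor d/4\rfloor$-optimal in the subgraph induced by $O'\cup S'$. Hence $d$ is bounded.

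*(a), Property (T2).* Fix $\delta$, and suppose that the class contains a $(\delta,g)$-mesh with $g$ arbitrarily large. Cluster it with $s=\lceil2/\delta\rceil$. Call the number of edges minus the number of vertices the *excess*, and let $\xi\ge\delta n$ be its value. At most $\xi+n/s$ edges join different clusters.

Give each cluster one of its two proper 2-colorings at random. In some outcome, at most half of these edges are monochromatic. Delete an end of degree at most 2 of each such edge, which lowers the excess by at most 1 each time. Then repeatedly delete vertices of degree at most 1. We obtain a bipartite graph $B$, with sides $O,S$, degrees 2 and 3, and excess at least $\delta n/4$. It has at least $\delta n/2$ *branch* vertices, that is, vertices of degree 3.

Branch vertices are joined by *threads*, whose interiors are nonempty and consist of vertices of degree 2. Call a branch vertex *plain* if its threads lead to three distinct other branch vertices. Any other branch vertex is an end of a thread with more than $g/2$ edges, so there are at most $6n/g$ of those. For large $g$, we can therefore choose at least $\delta n/40$ plain vertices that are pairwise at least three threads apart.

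Define an operation for each chosen vertex $c$. If some thread at $c$ ends on the same side as $c$, delete the interior of one such thread. Otherwise, delete $c$ and the interiors of its three threads. Each operation changes $|O|-|S|$ by $\pm1$, and any set of operations leaves the minimum degree at least 2. At least half of them have the same sign. Either before or after performing those, the sides differ in size by at least $\delta n/160$.

After renaming the sides, we have a member of the class with minimum degree at least 2, girth greater than $g$, and $|O|>(1+\delta/160)|S|$. If $O'\subseteq O$ and $|O'|\le g/4$, then $N[O']$ induces a forest with at least $2|O'|$ edges, so $|N(O')|\ge|O'|$. Thus $S$ is $\lfloor g/4\rfloor$-optimal, a contradiction for large $g$.

*(b)* A graph of sufficiently large average degree contains $K_{t,t}$ as a subgraph or an induced subdivision of any prescribed graph (Kühn and Osthus 2004). This gives (T1).

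For (T2), we may assume that $H_0$ is cubic, as every subcubic graph is an induced subgraph of a cubic one. Contracting the clusters of a mesh gives a simple graph with at most $n/s$ vertices and at least $\delta n$ edges. For large $s$, it has an $H_0$ minor (Mader 1967). Since $H_0$ is cubic, the mesh contains a subdivision of $H_0$. This subdivision is induced, because a chord would join two vertices of degree 3. Q.E.D.

Our main result is the following.

THEOREM 1. *Let $\mathcal G$ be a hereditary class on which local search is an approximation scheme or, more generally, a thin class. For every $\varepsilon>0$, there is a $\kappa$ such that:*

*(a) $\hat r_\kappa(G)\le(1+\varepsilon)\alpha(G)$ for every $G\in\mathcal G$, and the same bound holds for level $\kappa$ of the Lasserre hierarchy;*

*(b) $r_\kappa(G)\le(1+\varepsilon)\alpha(G)$ for every $C_4$-free $G\in\mathcal G$.*

For example, part (a) applies to claw-free graphs and to theta-free graphs, which are those with no induced subdivision of $K_{2,3}$. Part (b) applies to even-hole-free graphs.

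## 3. Sparsity and Expansion of Fractional Points

Let $w(A,B)$ be the sum of $x_ux_v$ over all adjacent ordered pairs $(u,v)\in A\times B$.

### 3.1. Fractional points are sparse

LEMMA 1. *Let $\mathcal G$ be hereditary and satisfy (T1). There are $D\ge1$ and $\kappa_0$ such that, for all $G\in\mathcal G$, $x\in R_{\kappa_0}(G)$, and $W\subseteq V$,*
$$\sum_{v\in W}x_v\,x(N[v]\cap W)\le D\,x(W).$$

*Proof.* Triangle-free graphs of minimum degree $j$ contain induced bipartite subgraphs of minimum degree $\Omega(\log j/\log\log j)$ (Kwan et al. 2020). So there is a $k\ge1$ such that no triangle-free member of $\mathcal G$ has more than $k/5$ times as many edges as vertices. Put $\sigma=1/(24k^2)$, $\kappa_0=s=\lceil4d/\sigma\rceil$, and $m=s2^s$. We first show that
$$w(W,W)\le\sigma x(W)^2+m^2\qquad\text{for all }W\subseteq V.\tag{2}$$

If (2) fails, then $x(W)>m$, and the vertices $v\in W$ with $x(N(v)\cap W)\ge\sigma x(W)/2$ have weight at least $\sigma x(W)/2\ge s$. By (1), they contain a stable set $S$ of size $s$. Then $\sum_{u\in W}x_u|N(u)\cap S|\ge2d\,x(W)$, so the vertices with at least $d$ neighbors in $S$ have weight at least $d\,x(W)/s$. Hence some $d$ vertices of $S$ have a common neighborhood of weight at least $d$. By (1), we obtain an induced $K_{d,d}$, contrary to (T1).

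Let $\lambda$ be the maximum of $\min_{v\in U}x(N(v)\cap U)$ over nonempty $U\subseteq V$. The claimed inequality holds with $2\lambda+1$ in place of $D$, so it suffices to show that $\lambda\le\max\{k,m/\sqrt\sigma\}$. Suppose otherwise, restrict $G$ to a maximizing $U$, and put $M=x(U)$. Order $U$ so that the set $N^+(v)$ of later neighbors of each $v$ has weight at most $\lambda$. The sum of $x_ux_v$ over the edges lies between $\lambda M/2$ and $\lambda M$.

We now sample as in Section 4 of Kwan et al. (2020). Choose each $v$ independently with probability $kx_v/\lambda$. In expectation, this gives $kM/\lambda$ vertices and between $k^2M/(2\lambda)$ and $k^2M/\lambda$ edges. Delete the first vertex of every chosen triangle.

By (2), $w(N^+(v),N^+(v))\le2\sigma\lambda^2$. An edge is lost either through a triangle that contains it or through one that shares one vertex with it. The expected losses are at most $2\sigma k^3M/\lambda$ and $4\sigma k^4M/\lambda$, respectively. So at least $k^2M/(4\lambda)$ edges survive in expectation. Some outcome contradicts the choice of $k$. Q.E.D.

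When a separator theorem is available, this lemma already suffices.

THEOREM 2. *Fix $t$ and a graph $H_0$. There is a $C$ such that, for all $\kappa\ge C$, every $K_{t,t}$-free graph $G$ with no induced minor $H_0$ satisfies $r_\kappa(G)\le(1+C/\sqrt\kappa)\,\alpha(G)$.*

*Proof.* Property (T1) holds by Kühn and Osthus (2004). Take a rational optimal $x$ and delete the vertices with $x_v=0$. Given $W\subseteq V$, replace each $v\in W$ by a clique of $nx_v$ twins, where $n$ is a common denominator. By Lemma 1, the new graph has $O(n^2x(W))$ edges.

It does not have the 1-subdivision of $H_0$ as an induced minor. Otherwise, project the branch sets to $G$ and connect those of the original vertices by shortest paths through those of the subdividing vertices. This gives $H_0$ as an induced minor of $G$.

A graph with $m$ edges that excludes a fixed induced minor has a $2/3$-balanced separator of size $O(\sqrt m)$ (Korhonen and Lokshtanov 2024). Delete from $W$ the vertices whose twins all lie in such a separator. They have weight $O(\sqrt{x(W)})$. If $x(W)$ is large, each remaining component has weight at most $3x(W)/4$.

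Starting from $V$, split in this way until all pieces have weight at most $\kappa$. Charge each deletion proportionally to the set being split. The charges per unit of weight form a geometric series with sum $O(\kappa^{-1/2})$. Applying (1) to the pieces gives $\alpha(G)\ge(1-O(\kappa^{-1/2}))x(V)$. Q.E.D.

Theorem 2 covers proper minor-closed classes and pseudo-disk graphs. Thin classes in general need another argument, since they may contain line graphs of expanders.

### 3.2. Minimal counterexamples expand

Fix $0<\varepsilon<1$ and $\Delta\ge1$. Call $(G,x)$ $\kappa$*-critical* if $x\in R_\kappa(G)$, $x(N[v])\le\Delta$ for every $v$, and $V$ is the only set $U$ with $x(U)>(1+\varepsilon)\alpha(U)$. In this case $x>0$.

LEMMA 2. *A $\kappa$-critical pair satisfies*
$$x(N[I])\ge(1+\varepsilon)|I|\qquad\text{for every stable set }I,\tag{3}$$
$$w(A,V\setminus A)\ge\tfrac{\varepsilon^2}{6}\,x(A)\qquad\text{whenever }x(A)\le\kappa.\tag{4}$$

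*Proof.* For $I\ne\emptyset$, minimality gives $x(V\setminus N[I])\le(1+\varepsilon)(\alpha(G)-|I|)$, which implies (3).

Let $A'=\{v\in A:x(N(v)\setminus A)\le\varepsilon/2\}$. By (1), there is a stable $I\subseteq A'$ with $|I|\ge x(A')$. By (3), $(1+\varepsilon)|I|\le x(A)+\varepsilon|I|/2$. Hence $x(A\setminus A')\ge\varepsilon x(A)/3$, which implies (4). Q.E.D.

An $L$*-claw* is an induced tree consisting of a center and three *legs*, each a path of $L$ vertices attached to the center by one end. An $L$*-packing* is a family of pairwise non-touching $L$-claws.

## 4. Rounding along Extended Strip Decompositions

In this section, we show that a critical pair has a large $L$-packing if $x$ lies in the lifted closure or $G$ is $C_4$-free.

### 4.1. Extended strip decompositions

An *extended strip decomposition* $(H,\eta)$ of $G$ consists of a simple graph $H$ and a partition of $V$ into possibly empty sets. These are a *strip* $\eta(e)$ for each edge of $H$, and an *atom* $\eta(p)$ or $\eta(T)$ for each node $p$ and each triangle $T$ of $H$. Each strip $\eta(pq)$ has two subsets $\eta(pq,p)$ and $\eta(pq,q)$, called its *sides*, which may overlap. The edges between different parts obey three rules.

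- Sides of different strips at the same node are completely joined, and there are no other edges between strips.
- The neighbors of $\eta(p)$ lie in $J_p=\bigcup_{e\ni p}\eta(e,p)$.
- The neighbors of $\eta(T)$ lie in the sets $\eta(pq,p)\cap\eta(pq,q)$, where $pq$ is an edge of $T$.

The *attachments* of an atom are the sets $\eta(e,p)$ of the second rule, or the three sets of the third rule. They are pairwise completely joined.

For $e=pq$, let $A_e$ be the union of $\eta(e)$, $\eta(p)$, $\eta(q)$, and all $\eta(T)$ with $e\subset T$. The *particles* are the sets $A_e$ and the atoms of isolated nodes. Note that
$$N(A_e)\subseteq(J_p\cup J_q)\setminus\eta(e).\tag{5}$$
A vertex $z$ is *peripheral* if $J_p=\{z\}$ for some node $p$ of degree one. We use three known results.

- **(K1)** If no induced tree of $G$ contains three vertices of $Z\subseteq V$, then $G$ has an extended strip decomposition in which all sides are nonempty and all vertices of $Z$ are peripheral. This is the three-in-a-tree theorem of Chudnovsky and Seymour (2010), as stated in Theorem 6 of Majewski et al. (2022), applied to each component. Components with fewer than two vertices of $Z$ are trivial.
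- **(K2)** No particle touches each of three pairwise non-touching induced paths that each have a peripheral end (Chudnovsky et al. 2020; see Majewski et al. 2022, Theorem 9).
- **(K3)** Every graph with nonnegative vertex weights has an induced path $Q$ such that each component left after deleting $N[Q]$ has at most half of the total weight (the path argument of Gyárfás; see Chudnovsky et al. 2020).

LEMMA 3. *In any extended strip decomposition, every $L$-claw has a leg contained in a particle.*

*Proof.* Suppose that a path starts in $\eta(e)$ and leaves $A_e$. Let $v$ be its first vertex outside $A_e$, and let $u$ be its last vertex in $\eta(e)$ before $v$. Any vertices between them lie in one atom. By the three rules, $u\in\eta(e,r)$ and $v\in J_r\setminus\eta(e)$ for some $r\in e$. We say that the path *crosses* at $r$. Two non-touching paths starting in $\eta(e)$ cannot cross at the same node.

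Suppose that the center $c$ lies in an atom. We may assume that no leg is contained in that atom. The first vertices of the legs outside it are pairwise nonadjacent, so they lie in one attachment, say in $\eta(e)$. At most two of the legs cross from there, so the third lies in $A_e$.

Now suppose that $c\in\eta(e)$ and that no leg lies in $A_e$. Two of the paths formed by $c$ and a leg cross at the same node $p$, through pairs $u,v$ and $u',v'$. The edges $uv'$ and $u'v$ force $u=u'=c$. So $v$ and $v'$ are the first vertices of their legs. Being nonadjacent, they lie in one side $\eta(f,p)$.

View these two legs as paths starting in $\eta(f)$. Neither crosses at $p$, since every vertex of $J_p\setminus\eta(f)$ is adjacent to both $v$ and $v'$. At most one crosses at the other end of $f$. So one of them lies in $A_f$. Q.E.D.

### 4.2. From fractional points to matchings

Chudnovsky et al. (2020) combine stable sets of particles by solving a matching problem. We need a polyhedral counterpart. We use the following well-known consequence of the theorem of Edmonds (1965).

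- **(K4)** Let $y\ge0$ be an edge vector that satisfies the degree constraints, and let $y(E[B])\le(|B|-1)/2$ for all odd node sets $B$ with $|B|<s$. Then $(1-1/s)y$ is a convex combination of matchings.

LEMMA 4. *Let $G$ have an extended strip decomposition whose particles have stability number at most $b$, where $b\ge1$. Let $s\ge2$ and $\kappa\ge3bs^2$. Suppose that (a) $x\in\widehat R_\kappa(G)$, or (b) $G$ is $C_4$-free and $x\in R_\kappa(G)$. Then $\alpha(G)\ge(1-1/s)\,x(V)$.*

*Proof.* A stable set meets at most one side at each node, so $\alpha(J_p)\le b$. Call a set *local* if it is covered by at most $s^2$ sets of the form $A_{pq}\cup J_p\cup J_q$. Local sets have stability number at most $\kappa$. Atoms of isolated nodes are unions of components and satisfy their rank inequalities, so we discard them.

The *state* of an edge $e$ under a stable set $I$ is $\sigma_e(I)=\{r\in e:I\cap\eta(e,r)\neq\emptyset\}$. The states of different edges are disjoint. For $\sigma\subseteq e$, let $\eta_\sigma(e)$ be $\eta(e)$ with its sides at the nodes of $e\setminus\sigma$ removed.

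*Case (a).* Say that a state $\sigma\subseteq e$ *covers* the atoms $\eta(r)$ with $r\in\sigma$ and, if $\sigma=e$, also the atoms $\eta(T)$ with $e\subset T$. Let $C_e(\sigma)$ be the union of these atoms. Define
$$g_e(\sigma)=\alpha\big(\eta_\sigma(e)\cup C_e(\sigma)\big)-\alpha(\eta_\emptyset(e))-\alpha(C_e(\sigma)),$$
$$\beta=\sum_e\alpha(\eta_\emptyset(e))+\sum_{\text{atoms }C}\alpha(C).$$
For pairwise disjoint states $\sigma_e$, the sets $\eta_{\sigma_e}(e)\cup C_e(\sigma_e)$ and the uncovered atoms are pairwise non-touching. Hence
$$\alpha(G)\ge\beta+\sum_eg_e(\sigma_e).\tag{6}$$

Each expectation below involves a local set, and is well defined by consistency. For an atom $C$, the events "$\sigma_e(I)$ covers $C$" are disjoint and are all determined by one local set containing $C$. Since $|I\cap C|\le\alpha(C)$,
$$x(C)-\alpha(C)\le\sum_e\mathbb E\big[(|I\cap C|-\alpha(C))\,\mathbf 1\{\sigma_e(I)\text{ covers }C\}\big].$$
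Sum over the atoms, add the strips, and evaluate the terms of each $e$ under $\mathcal D_{A_e}$. This gives
$$x(V)\le\beta+\sum_e\mathbb E\,g_e(\sigma_e(I)).$$

Add to $H$ a new node $t_e$ adjacent to $p$ and $q$ for each $e=pq$. Let the edges $pt_e$, $qt_e$, $pq$ represent the states $\{p\}$, $\{q\}$, $e$, and let $y$ give each edge the probability of its state. Matchings correspond to families of disjoint states. The degree constraints follow from $\mathcal D_{J_p}$ and $\mathcal D_{\eta(e)}$. The constraint of an odd set with fewer than $s$ nodes follows from the distribution on a union of at most $s^2$ strips. Now (K4) and (6) give the claim.

*Case (b).* Call a side *wide* if it is not a clique. Since $G$ is $C_4$-free, each node has at most one wide side.

*Step 1: removing the atoms.* Let $C$ be an atom. Choose an attachment $B\subseteq\eta(e)$ such that all the others are cliques. Their union $K$ is a clique completely joined to $B$. Let
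$$K'=\{v\in K:\alpha(C\setminus N(v))<\alpha(C)\}.$$
Delete all edges leaving $C\cup K'$, except those to $B$. Move $C\cup K'$ into $\eta(e)$, outside every side. This gives an extended strip decomposition of the new graph, still with at most one wide side per node.

The stability number does not change. Indeed, let $I$ be stable in the new graph. If it contains $v\in K'$, it avoids $B$, and we replace $(I\cap C)\cup\{v\}$ by a maximum stable set of $C$. If $I$ now contains $v\in K\setminus K'$, then $v$ is its only vertex in $K\cup B$. We then replace $I\cap C$ by a maximum stable set of $C$ that avoids the old neighbors of $v$. The result is stable in the old graph and is no smaller.

Do this for all atoms in turn. The new set $\eta(pq)\cup J_p\cup J_q$ lies in the old set $A_{pq}\cup J_p\cup J_q$. Deleting edges does not decrease any $\alpha(U)$, so $x(U)\le\alpha(U)$ still holds for all local sets. From now on, there are only strips.

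*Step 2: the value of a strip.* Define
$$h_e(\sigma)=\max_{\sigma\subseteq\tau\subseteq e}\big(\alpha(\eta_\tau(e))-|\tau\setminus\sigma|\big).$$
Adding a node to $\sigma$ increases $h_e$ by 0 or 1. For pairwise disjoint states, we claim that
$$\alpha(G)\ge\sum_eh_e(\sigma_e).\tag{7}$$
Choose minimal maximizers $\tau_e$, so that the sides of $e$ at the nodes of $\tau_e\setminus\sigma_e$ are wide. Take the union of maximum stable sets of the sets $\eta_{\tau_e}(e)$. A conflict at $p$ involves one edge $e$ with $p\in\tau_e\setminus\sigma_e$ and one edge $f$ with $p\in\sigma_f$. The side $\eta(f,p)$ is a clique, so deleting one vertex resolves the conflict. This proves (7).

Put $u_{e,p}=x(\eta(e,p))$ if this side is a clique, and $u_{e,p}=1-x(J_p\setminus\eta(e))$ if it is wide. The clique inequalities give $u\ge0$ and $\sum_{e\ni p}u_{e,p}\le1$. Moreover,
$$x(\eta(e))\le h_e(\sigma)+\sum_{r\in e\setminus\sigma}u_{e,r}\qquad\text{for all }\sigma\subseteq e.\tag{8}$$
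To see this, form $U$ from $\eta(e)$ as follows. For each $r\in e\setminus\sigma$, remove $\eta(e,r)$ if it is a clique, and add the clique $J_r\setminus\eta(e)$ otherwise. If $j$ cliques are added, then $\alpha(U)\le h_e(\sigma)+j$, because using an added clique excludes the corresponding side. The rank inequality of $U$ gives (8).

*Step 3: the matching.* Let $c_e(\sigma)=h_e(\sigma)-h_e(\emptyset)$ and $v_e=x(\eta(e))-h_e(\emptyset)$. Form a graph $H^*$ by replacing each edge $e=pq$ according to the triple $(c_e(\{p\}),c_e(\{q\}),c_e(e))$:

- for $(0,0,1)$, keep the edge $pq$;
- for $(1,1,1)$, use a path $p\,t_e\,q$;
- otherwise $c_e$ is additive, and we use a pendant edge at each $r\in e$ with $c_e(\{r\})=1$.

In all cases, $c_e(\sigma)$ is the matching number of the replacement with the nodes of $e\setminus\sigma$ deleted. By (7), $\alpha(G)$ is at least $\sum_eh_e(\emptyset)$ plus the matching number of $H^*$.

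By (8), in each of the three cases we can distribute the amount $\max\{v_e,0\}$ over the edges of the replacement, with load at most $u_{e,r}$ at $r\in e$ and at most 1 at new nodes. The resulting vector $y$ satisfies the degree constraints, and $x(V)\le\sum_eh_e(\emptyset)+y(E(H^*))$.

Suppose that $B$ is a minimal odd set with $|B|<s$ whose constraint is violated. By minimality and the degree constraints, every node of $B$ has at least two neighbors in $B$ in the support of $y$. So the support within $B$ consists of entire replacements of the first two kinds, say those of the edges $e\in E_B$.

For a stable set $I\subseteq\bigcup_{e\in E_B}\eta(e)$, we have
$$|I|\le\sum_{e\in E_B}h_e(\emptyset)+\sum_{e\in E_B}c_e(\sigma_e(I)).$$
The last sum is the size of a matching within $B$. The rank inequality of this union of strips therefore gives $y(E[B])=\sum_{e\in E_B}v_e\le(|B|-1)/2$, a contradiction. Now (K4) gives the claim. Q.E.D.

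### 4.3. Critical pairs have many long claws

The use of pendant paths as terminals in the next proof follows Chudnovsky et al. (2020) and Majewski et al. (2022).

PROPOSITION 2. *Given $\varepsilon,\Delta,L$, let $\kappa$ be sufficiently large, and let $(G,x)$ be $\kappa$-critical. If $x\in\widehat R_\kappa(G)$ or $G$ is $C_4$-free, then $G$ has an $L$-packing of size greater than $\varepsilon x(V)/(32L\Delta)$.*

*Proof.* Suppose not, and put $M=x(V)$. Delete the closed neighborhood of a maximal $L$-packing. This removes weight at most $\varepsilon M/8$ and leaves a graph with no $L$-claw.

In that graph, take a maximal family $Q_1,\dots,Q_m$ of pairwise non-touching induced paths with $L'=\lceil16L\Delta/\varepsilon\rceil$ vertices each. By (3), $mL'/2\le M$. For each $i$, delete the neighbors outside $Q_i$ of the first $L$ vertices of $Q_i$. This removes weight at most $mL\Delta\le\varepsilon M/8$. The remaining graph $G'$ satisfies
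$$x(V(G'))\ge(1-\varepsilon/4)M>(1+\varepsilon/2)\,\alpha(G').$$

Let $Z$ be the set of first vertices of the paths. An induced tree of $G'$ through three of them would contain an $L$-claw. So (K1) gives a decomposition of $G'$. Its sides are nonempty, so by (5) the neighborhood of each particle has weight at most $2\Delta$.

Let $W$ be a subset of a particle. By (K2), at most two of the paths touch $W$. After their closed neighborhoods are removed, $W$ contains no induced path on $L'$ vertices, by maximality. By (K3), we can therefore delete total weight at most $3L'\Delta$ from $W$ and leave components of weight at most $x(W)/2$.

Repeat this until all pieces have weight at most $\kappa$. Charging as in Theorem 2, we lose at most $6L'\Delta\,x(W)/\kappa$. For large $\kappa$, (1) gives
$$x(W)\le(1+\varepsilon/4)\,\alpha(W).\tag{9}$$

Let $G''$ be a minimal induced subgraph of $G'$ with $x(V(G''))>(1+\varepsilon/2)\alpha(G'')$, and restrict the decomposition to it. Let $I$ be a maximum stable set of a particle of $G''$. The proof of (3), together with (9), gives
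$$(1+\varepsilon/2)|I|\le x(N_{G''}[I])\le(1+\varepsilon/4)|I|+2\Delta.$$
So all particles of $G''$ have stability number at most $8\Delta/\varepsilon$. Lemma 4, with $s=\lceil1+2/\varepsilon\rceil$, contradicts the choice of $G''$. Q.E.D.

## 5. Linking Long Claws by Random Walks

We now join the claws of a large packing into a mesh. Random paths were used to construct induced minors by Korhonen and Lokshtanov (2024), and subgraphs of large girth in expanders were studied by Benjamini et al. (2020). Here we need an induced subgraph whose density $\delta$ stays fixed as its girth grows, and only small sets are known to expand.

### 5.1. The random walk

Let $(G,x)$ be $\kappa$-critical. Put $d(v)=x(N[v])$, which lies in $[1,\Delta]$ by (3). Define
$$P(u,v)=x_v/d(u)\ \text{ for }v\in N[u],\qquad\pi(v)=x_v\,d(v).$$
The walk with kernel $P$ is reversible with respect to $\pi$. Also $x\le\pi\le\Delta x$ and $\pi(N[v])\le\Delta^2$. Densities, inner products, and norms are taken with respect to $\pi$.

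Call $f$ *flat* if $0\le f\le1$ and $\langle f,1\rangle=1$. An *averaging operator* is a self-adjoint operator $\Psi$ with nonnegative entries and $\Psi1\le1$.

LEMMA 5. *There is a $\rho<1$, depending only on $\varepsilon$ and $\Delta$, with the following property. If $f,f'$ are flat and $Q$ is a product of $t$ copies of $P$ and any number of averaging operators, then $\langle f',Qf\rangle\le\rho^t+2/\kappa$. In particular, $P^t(u,v)\le(\rho^{t-2}+2/\kappa)\,\pi(v)$ for $t\ge2$.*

*Proof.* Put $\phi=\varepsilon^2/(6\Delta)$ and $\rho=1-\phi^2/2$. Let $\pi(A)\le\kappa$, and let $h\ge0$ be supported on $A$. Apply (4) to the level sets of $h$, and then the Cauchy–Schwarz inequality, as in the proof of Cheeger's inequality:
$$\phi\|h\|^2\le\sum_{uv\in E}x_ux_v\,|h(u)^2-h(v)^2|\le\big(2\|h\|^2\langle h,h-Ph\rangle\big)^{1/2}.$$
Since $P$ has nonnegative entries, it follows that $\|\mathbf 1_AP\mathbf 1_A\|\le\rho$.

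For $h\ge0$ with $\langle h,1\rangle\le1$, write $\bar h=\max\{h-2/\kappa,0\}$. The support of $\bar h$ has measure at most $\kappa/2$, and $\overline{Ph}\le P\bar h$. Taking $A$ to be the union of the supports of $\bar h$ and $\overline{Ph}$, we obtain $\|\overline{Ph}\|\le\rho\|\bar h\|$. Similarly, $\overline{\Psi h}\le\Psi\bar h$, so $\|\overline{\Psi h}\|\le\|\bar h\|$. Neither operator increases $\langle h,1\rangle$.

Flat functions have norm at most 1, so $\langle f',Qf\rangle\le2/\kappa+\|\overline{Qf}\|\le2/\kappa+\rho^t$. The last claim follows because the density after one step from any vertex is flat. Q.E.D.

### 5.2. Constructing the mesh

PROPOSITION 3. *Given $\varepsilon$ and $\Delta$, every sufficiently large even $L$ has the following property. If $g\ge1$, $\kappa\ge L^{5g+20}$, and $(G,x)$ is $\kappa$-critical with an $L$-packing $\mathcal Y$ of size greater than $\varepsilon x(V)/(32L\Delta)$, then $G$ contains an induced $(L^{-3}/20,\,g)$-mesh.*

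*Proof.* Asymptotic notation refers to $L\to\infty$ with $\varepsilon,\Delta$ fixed, uniformly in everything else. Put
$$\ell=\lfloor L^{1/3}\rfloor,\qquad\zeta=L^{-2},\qquad\theta=L^{-4},\qquad\Lambda=10^5,\qquad n_0=\zeta|\mathcal Y|.$$
Then $\theta\pi(V)=o(n_0)$. By Lemma 5,
$$P^t(u,v)\le L^{-10}\pi(v)\qquad\text{for all }t\ge\ell.\tag{10}$$

*Step 1: walks from the legs.* Take $L/2$ alternate vertices on each leg of each claw of $\mathcal Y$. Together, they form a stable set. By (3) and the max-flow min-cut theorem, we can give each such vertex $y$ a probability measure on $N[y]$ so that these measures sum to at most $x\le\pi$.

Average the measures within each leg. This gives a density for each leg, supported on its closed neighborhood, and all these densities sum to at most $2/L$ at every vertex. Let $f_Y$ be the average of the three densities of $Y$. It is flat, and $\sum_Yf_Y\le1$.

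From each leg density, start three independent walks of $3\ell$ steps, so that each claw has nine walks. At any time, each walk has density at most $2/L$, and the densities of all walks sum to at most 1. Write $W[i,j]$ for the vertices of a walk at times $i,\dots,j$. The *cloud* of $Y$ is the union of $Y$ and its walks. It has $O(L)$ vertices.

Select each claw independently with probability $\zeta$. An *accident* is an ordered pair of distinct selected claws whose clouds touch, or a selected claw $Y$ for which one of the following occurs:

- two of its walks touch;
- $W[\ell,3\ell]$ touches $Y$, for one of its walks $W$;
- $W[2\ell,3\ell]$ touches $W[0,\ell]$, for one of its walks $W$.

The first event has probability $O(\ell^2/L)$. The other two have probability $O(L\ell\cdot L^{-10})$, by (10). The claws themselves do not touch, so the expected number of touching pairs is $O(\zeta^2|\mathcal Y|L\ell)$. Hence
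$$\mathbb E[\text{number of accidents}]=o(n_0).\tag{11}$$

*Step 2: tripods.* Reveal the selection and the first $2\ell$ steps of all walks. Call a selected claw $Y$ *successful* if its nine truncated walks are pairwise non-touching and none of their parts $W[\ell,2\ell]$ touches $Y$. The expected number of successful claws is $(1-o(1))n_0$.

For each truncated walk of a successful $Y$, take a shortest subsequence that retains the first and last terms and has adjacent consecutive terms. This is an induced path. Let $G_Y$ be the subgraph induced by $Y$ and these nine paths. On each path, the vertices with times greater than $\ell$ form a pendant path of $G_Y$, which we call its *tail*.

Some induced tree of $G_Y$ contains three of the nine last vertices. Otherwise, (K1) gives a decomposition in which all nine are peripheral. By Lemma 3, some particle contains a leg of $Y$. The three paths of that leg touch the particle, contrary to (K2).

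A minimal such tree $T$ is a subdivided claw whose leaves are three of the last vertices. Fix one, and call it the *tripod* of $Y$. For a leaf $z$, let $T_z$ be its leg, without the center. This leg contains the tail ending at $z$. So, if $W$ is the walk of $z$, then
$$T\setminus T_z\ \subseteq\ Y\cup W[0,\ell]\cup(\text{the other eight walks of }Y).\tag{12}$$

*Step 3: links.* Let $Z$ be the set of leaves of all tripods, where leaves of different tripods count as different. Put $\nu(v)=\sum_{z\in Z}P^\ell(z,v)$, and call $v$ *busy* if $\nu(v)\ge\theta\pi(v)$. A *half* is an $\ell$-step walk $\omega$ from a leaf. Let $\Pr(\omega)$ be its probability.

For each ordered pair $(\omega,\omega')$ of halves ending at the same busy vertex $v$, independently create a Poisson number of *links*, with mean
$$\frac{\Lambda\Pr(\omega)\Pr(\omega')}{2\nu(v)}.$$
Conditionally on the information revealed in Step 2, we have three estimates.

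- A half $\omega$ is used at most $\Lambda\Pr(\omega)$ times in expectation. In particular, the number of links at a leaf is Poisson with mean at most $\Lambda$.
- The expected number of links is at least $\frac\Lambda2(|Z|-\theta\pi(V))$.
- By reversibility and (10), the expected number of links between leaves $z$ and $z'$ is at most
$$\frac\Lambda\theta\cdot\frac{P^{2\ell}(z,z')}{\pi(z')}\le\Lambda L^{-6}.\tag{13}$$

The unconditional expected number of links is therefore $(3\Lambda/2-o(1))n_0$.

*Step 4: deletions.* We delete five kinds of links.

(i) Delete a link if, for one of its halves $\omega$, starting at a leaf $z$ of a tripod $T$, either $\omega$ touches $T\setminus T_z$, or $\omega\cup T$ touches another tripod.

(ii) Delete a link if one of its halves touches a half of another link that starts at a different leaf.

To count these, compare the halves with the unrevealed last $\ell$ steps of the walks of the leaves. These continuations are conditionally independent and have law $\Pr(\omega)$. By (12), a continuation with the property in (i) causes an accident, and so do two touching continuations. The expected number of links in (i) is at most $\Lambda$ times the expected number of such continuations. Pairs of distinct Poisson points have product intensity, so the expected number in (ii) is at most $\Lambda^2$ times the expected number of touching ordered pairs. Both are $o(n_0)$, by (11).

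(iii) Delete a link if both its leaves belong to one tripod, or if another link has the same two leaves. By (13), this removes $o(n_0)$ links in expectation.

(iv) Delete one link from each cyclic sequence of $j$ distinct tripods, $2\le j\le g$, joined by $j$ links with $2j$ distinct leaves.

To count these cycles, use the first bound in (13) for each link, and drop the requirement that the claws be selected and successful. The $2j$ leaves are the positions at time $2\ell$ of $2j$ different walks, so they are independent. The nine starting densities of $Y$ sum to $9f_Y$. Thus the expected number of cycles of length $j$ is at most
$$\Big(\frac{81\Lambda}\theta\Big)^j\sum_{Y_1,\dots,Y_j}\ \prod_{i=1}^j\langle f_{Y_i},P^{6\ell}f_{Y_{i+1}}\rangle=\Big(\frac{81\Lambda}\theta\Big)^j\sum_Y\big\langle f_Y,P^{6\ell}(\Psi P^{6\ell})^{j-1}f_Y\big\rangle.$$
Here $Y_{j+1}=Y_1$, and $\Psi f=\sum_Y\langle f_Y,f\rangle f_Y$ is an averaging operator. By Lemma 5, the sum over $j$ is at most
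$$|\mathcal Y|\sum_{j=2}^gL^{5j}\big(\rho^{6\ell j}+2/\kappa\big)=o(n_0).$$

(v) Delete a link if one of its leaves lies on at least $1.1\Lambda$ other links. Seen from a given link, the other links have their original Poisson law. By Chebyshev's inequality, the expected loss is at most a fraction $200/\Lambda$ of the expected number of links.

The surviving links form a simple graph on $Z$ with maximum degree at most $1.1\Lambda$. Its expected number of edges is at least $0.99\cdot\frac32\Lambda n_0$. By Vizing's theorem, it has a matching $\mathcal M$ of expected size at least $1.3n_0$. The expected number of tripods is at most $n_0$. Fix an outcome in which $|\mathcal M|$ exceeds the number of tripods by at least $0.3n_0$.

*Step 5: the mesh.* For a link $(\omega,\omega')\in\mathcal M$ between $z\in T$ and $z'\in T'$, the set $T_z\cup\omega\cup\omega'\cup T'_{z'}$ is connected. By (i) and (ii), these sets are pairwise non-touching. Each contains no center and is adjacent only to the centers of its own two tripods. The centers involved are distinct and pairwise nonadjacent.

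For each link of $\mathcal M$, join its two centers by a shortest path through its set. The union $F$ of these paths is an induced subgraph of maximum degree at most 3, in which only centers can have degree 3. Its girth exceeds $g$, by (iii) and (iv). Finally, $|E(F)|-|V(F)|\ge0.3\zeta|\mathcal Y|$ and $|V(F)|\le4L|\mathcal Y|$. So $F$ is an $(L^{-3}/20,g)$-mesh. Q.E.D.

## 6. Tightness of the Closures

### 6.1. The main theorem and its consequences

*Proof of Theorem 1.* By Proposition 1, the class is thin. It suffices to obtain the factor $(1+\varepsilon)/(1-\varepsilon)$ for every $0<\varepsilon<1$.

Take $D$ and $\kappa_0$ from Lemma 1, and put $\Delta=D/\varepsilon$. Choose $L$ by Proposition 3. By (T2), choose $g$ such that $\mathcal G$ contains no $(L^{-3}/20,g)$-mesh. Finally, choose $\kappa\ge\kappa_0$ large enough for Propositions 2 and 3.

Suppose that $x(V)>\frac{1+\varepsilon}{1-\varepsilon}\alpha(G)$, where either $x\in\widehat R_\kappa(G)$, or $G$ is $C_4$-free and $x\in R_\kappa(G)$. By Lemma 1, the vertices with $x(N[v])>\Delta$ have weight at most $\varepsilon x(V)$. The set $U$ of the other vertices satisfies $x(U)>(1+\varepsilon)\alpha(U)$. A minimal subset with this property induces a $\kappa$-critical pair.

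Proposition 2 gives a large $L$-packing in this pair. Proposition 3 then gives an $(L^{-3}/20,g)$-mesh in $\mathcal G$, a contradiction. Q.E.D.

COROLLARY 1. *Let $\mathcal G$ consist of the $C_4$-free graphs with no induced subdivision of a fixed graph $H_0$. Then $\sup_{G\in\mathcal G}r_\kappa(G)/\alpha(G)\to1$ as $\kappa\to\infty$ if and only if $H_0$ is subcubic.*

*Proof.* Sufficiency follows from Proposition 1(b) and Theorem 1(b). If $H_0$ is not subcubic, then $\mathcal G$ contains all cubic graphs of girth greater than $4\kappa$. In such a graph, a set $U$ with $\alpha(U)\le\kappa$ has at most $4\kappa$ vertices and induces a forest. So the vector with all entries $1/2$ lies in $R_\kappa(G)$. Some of these graphs have $\alpha(G)\le6|V|/13$ (Bollobás 1981). Q.E.D.

COROLLARY 2. *Let $\mathcal G$ be a thin class of $K_{1,t}$-free graphs. For every $\varepsilon>0$, there is a $\kappa$ such that $\widehat R_\kappa(G)\subseteq(1+\varepsilon)\,\mathrm{STAB}(G)$ for all $G\in\mathcal G$.*

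*Proof.* Fix a large integer $j$. Consider the graphs obtained from members of $\mathcal G$ by replacing each vertex with at most $j^{j+1}$ nonadjacent twins. They form a thin class. Property (T1) is clear, and (T2) holds because a mesh of girth greater than 4, pruned to minimum degree 2, contains no twins.

Points of $\widehat R_\kappa$ extend to these graphs by treating twins identically. By Theorem 1(a), for large $\kappa$, the gap is at most $1+1/j$ for all nonnegative integer objectives with entries at most $j^{j+1}$.

Given any nonnegative objective $c$ and $x\in\widehat R_\kappa(G)$, put $v$ in layer $i$ if $j^i\le c_v<j^{i+1}$. Discard the residue class of layers modulo $j$ that contributes least to $c^\top x$. The other layers form groups of $j-1$ consecutive layers. By scaling and rounding, each group contains a stable set whose value is within a factor $1+O(1/j)$ of the group's contribution.

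Take the union of these sets, and drop each vertex that has a chosen neighbor in a heavier group. A vertex has fewer than $t$ chosen neighbors per group, so we lose a fraction at most $t\sum_{i\ge1}j^{-i}$. The gap is thus $1+O(t/j)$ for every $c\ge0$. The claim follows because $\mathrm{STAB}(G)$ is down-closed. Q.E.D.

### 6.2. The lifting is necessary

THEOREM 3. *There is a hereditary class of bounded degree on which local search is an approximation scheme and which has the following property. For every $\kappa$, some member $G$ has a point $x$ with $x(V)\ge\frac{87}{85}\alpha(G)$ that satisfies every valid inequality for $\mathrm{STAB}(G)$ whose support has stability number at most $\kappa$. In particular, $r_\kappa(G)\ge\frac{87}{85}\alpha(G)$.*

*Proof.* Our gadget is the usual conflict graph of parity constraints on a cycle. Its vertices are the triples $(i,a,b)$ with $1\le i\le6$ and $a,b\in\{0,1\}$. Vertices with the same $i$ form a clique, and $(i,a,b)$ is adjacent to $(i+1,a',b')$ if $b\ne a'$, with indices modulo 6. Call $(i,a,b)$ *marked* if $a+b+\mathbf 1\{i=6\}$ is odd. The *left side* consists of the marked vertices with $i\le3$, and the *right side* of the other marked vertices.

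The stability number of the gadget is 6. In a maximum stable set, the number of indices with a marked vertex is odd. Each odd set of indices arises from exactly two maximum stable sets, which differ by complementing all bits. The stable set $I_0=\{(i,0,0):i\le5\}$ avoids both sides.

Choose one of five options uniformly: $I_0$, or a uniformly random maximum stable set with marked indices $\{1\}$, $\{2\}$, $\{3\}$, or $\{4,5,6\}$. The result meets the left side with probability $3/5$, the right side with probability $1/5$, and never both. Using $\{4\},\{5\},\{6\},\{1,2,3\}$ instead exchanges these probabilities. The two distributions have *the same* vertex marginals, which sum to $29/5$.

For a cubic graph $H$, form $G$ by placing a gadget on each edge, with one side at each end, and completely joining the three sides at each node. The maximum degree of $G$ is at most 19. Our class consists of the induced subgraphs of all these graphs.

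A gadget contributes 6 to a stable set only if it uses a node of $H$. So $\alpha(G)\le5|E(H)|+|V(H)|=\frac{17}3|E(H)|$. Let $x$ equal the common marginals on each gadget. Then $x(V)\ge\frac{87}{85}\alpha(G)$.

Let $H$ have girth greater than $20\kappa$. A set $U$ with $\alpha(U)\le\kappa$ has at most $20\kappa$ vertices, so the gadgets it meets form a forest in $H$. Orient this forest away from roots. On each edge, use the distribution that meets the side at the head with probability $3/5$. The probabilities at each node sum to at most $\frac35+\frac15+\frac15=1$. Working from the roots, we can couple the distributions so that no node is used twice. Thus $x$ restricted to $U$ lies in $\mathrm{STAB}(G[U])$.

It remains to analyze local search. Let $S$ be $12j$-optimal in a member of the class, and let $O$ be a maximum stable set. Each of $S$ and $O$ meets at most one side per node. Join two gadgets if, at a common node, $S$ meets the side of one and $O$ meets the side of the other. The gadgets meeting $S\cup O$ then form paths and cycles.

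Cut these into blocks of at most $2j$ gadgets, using at most $(|S|+|O|)/j$ cuts. At each cut, discard the at most three vertices of $O$ in the side concerned. In each block, at most $12j$ vertices of $O\setminus S$ remain, and their neighbors in $S$ lie in the same block and outside $O$. Local optimality gives $|O|\le|S|+3(|S|+|O|)/j$, and $j$ is arbitrary. Q.E.D.

## 7. Concluding Remarks

We have shown that, on a hereditary class, an approximation scheme by bounded swaps forces the lifted rank closure to be asymptotically tight for the cardinality objective. On the $C_4$-free members, the rank inequalities themselves suffice. By linear programming duality, each such graph has a fractional cover by subgraphs of bounded stability number that certifies $\alpha(G)$ within a factor $1+\varepsilon$.

The results have three limitations. The condition is sufficient but not necessary, since perfect graphs are not thin and have $r_1=\alpha$. The value of $\kappa$ in Theorem 1 is far larger than those used in computation. Finally, we treat arbitrary vertex weights only when an induced star is excluded. We leave open whether the limiting gap of the lifted closure is also at most the limiting ratio of local search when that ratio exceeds 1.
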